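# Excess risk in quasi-likelihood analysis with a weakly degenerate key index

Claude

*Autonomous unpublished manuscript*

*Summary* In the quasi-likelihood analysis, non-degeneracy of a key index $\chi_0$ makes the risks of the quasi-maximum likelihood estimator and the quasi-Bayesian estimator converge to the risk of their common limit. We ask what these risks do when $\chi_0$ is positive but $P[\chi_0\le y]\sim\kappa y^{k/2}$ as $y\downarrow0$. For random fields driven by a finite-dimensional signal, we find the exact asymptotics of the moments of every order. Below the order $k$ they converge to those of the limit, at the order $k$ they converge to a larger value, and above it they diverge at an explicit rate. The excess comes from a rare second peak of the random field, and it distinguishes the two estimators. For $k=2$ and a transversal signal in standard Gaussian noise, the excess mean squared error of the quasi-maximum likelihood estimator is $\kappa$, the density of the key index at zero. That of the quasi-Bayesian estimator with a regularized Jeffreys prior is $\kappa\log2$. In a volatility model, the maximum likelihood estimator is consequently inadmissible at the first order, and the constant $\log2$ is optimal for the integrated risk.

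*Keywords and phrases* Quasi-likelihood analysis, key index, convergence of moments, Jeffreys prior, asymptotic decision theory, non-ergodic statistics.

## 1 Introduction

The theory of Ibragimov and Has'minskii [8] computes the asymptotic risk of an estimator in two steps. Weak convergence of the likelihood random field identifies a limit $\hat u$ of the normalized error. A large deviation inequality then shows that the risk converges to the risk of $\hat u$. The quasi-likelihood analysis (QLA) of Yoshida [14, 15] supplies the second step for a locally asymptotically quadratic random field $\mathbb H_T$. Its main input is the key index
$$
\chi_0=\inf_{\theta\ne\theta^*}\frac{-\mathbb Y(\theta)}{|\theta-\theta^*|^2},\tag{1.1}
$$
where $\mathbb Y$ is the limit of $b_T^{-1}\{\mathbb H_T-\mathbb H_T(\theta^*)\}$. When $\chi_0^{-1}$ has all moments, the quasi-maximum likelihood estimator (QMLE) and the quasi-Bayesian estimator (QBE) are asymptotically equivalent, and all their moments converge. Uchida and Yoshida [12] gave criteria for this non-degeneracy in volatility estimation.

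In non-ergodic statistics $\chi_0$ is random, and $P[\chi_0\le y]\sim\kappa y^{k/2}$ occurs in simple smooth models. The theorems of [15] then reach only moments of order less than $k/2$, because Condition [S2] (i-2) there forces $L<k/2$. A better large deviation inequality would still say nothing about the value of the risk once uniform integrability fails.

The aim of this paper is to determine that value, and to decide whether the QMLE and the QBE remain equivalent in risk. They do not. In the transversal case with $k=2$ and standard Gaussian noise, the result reads
$$
E|\hat u_T^M|^2\to E[\operatorname{tr}\Gamma^{-1}]+\kappa,\qquad
E|\hat u_T^J|^2\to E[\operatorname{tr}\Gamma^{-1}]+\kappa\log2 .\tag{1.2}
$$
Here $\Gamma$ is the random information matrix, and $\hat u^M_T$ and $\hat u^J_T$ are the normalized errors of the QMLE and of the QBE with a regularized Jeffreys prior. The difference $\hat u_T^M-\hat u^J_T$ nevertheless tends to zero in probability. Improvements of the maximum likelihood estimator by Bayesian estimators are usually of the second order (Hartigan [7]), whereas (1.2) concerns the leading term. We also show that the usual bound $E[\operatorname{tr}\Gamma^{-1}]$ for mixed normal experiments (Jeganathan [9]) cannot be attained on average over the parameter space.

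Several ingredients have a history. Splitting a mean squared error into a local part and an anomalous part is a standard approximation in signal processing (Athley [1], Merhav [10]); for a fixed identifiable signal the anomalous part is exponentially small. Wang and Giannakis [13] averaged a two-point error probability over a random gain with a polynomial density at zero. The number $\log 2$ is the integrated minimum mean squared error of a fair bit, by the formula of Guo, Shamai and Verdú [6]. Bunke and Milhaud [5] showed that Bayesian and maximum likelihood estimators behave differently when there are two pseudo-true values. The exponent $\mathsf m-\mathsf p$ of Section 3 appears for near self-intersections of embeddings in Schroer et al. [11] and Barański et al. [3], and we count these intersections by the Kac–Rice method [2].

To our knowledge, the exact risk asymptotics for a continuous parameter, and their expression through the key index, are new. The main difficulty is that the second peak can merge with the first where $\Gamma$ degenerates. At the critical order, the usual estimate gives a contribution of order one from each dyadic distance between the peaks. Proposition 2.4 gains the factor that makes these contributions summable.

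We restrict attention to $k\ge1$ and to random fields that depend on the parameter, up to a remainder, through a finite-dimensional signal. Section 2 gives the general formula. Section 3 verifies its conditions for transversal signals and treats a volatility model.

## 2 Excess risk in non-ergodic statistics

Let $(\Omega,\mathcal F,P)$ be a probability space. A sub-$\sigma$-field $\mathcal G$ describes the environment, for example the covariates. Let $\Theta$ be a bounded convex open set in $\mathbb R^{\mathsf p}$, let $\theta^*\in\Theta$, and put $\varrho(\theta)=|\theta-\theta^*|$. We write $U(\theta,r)$ for an open ball and $\star$ for the transpose. For continuous random fields $\mathbb H_T$ on $\overline\Theta$ and numbers $1\le b_T\to\infty$, set
$$
h=b_T^{-1/2},\qquad \ell_T(\theta)=\mathbb H_T(\theta)-\mathbb H_T(\theta^*),\qquad \mathbb Y_T=b_T^{-1}\ell_T .
$$

Let $\mathbb Y$ and $F$ be $\mathcal G$-measurable continuous random fields on $\overline\Theta$, with values in $\mathbb R$ and $\mathbb R^{\mathsf m}$, respectively. We call $F$ the signal. It is of class $C^2$ on $\Theta$, and $F(\theta^*)=0$. The letter $K$ denotes a non-random constant.

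**[V1]** On $\Theta$,
$$
|\partial F|+|\partial^2F|\le K,\qquad \mathbb Y\le-K^{-1}|F|^2,\qquad \big|\mathbb Y+\tfrac12|F|^2\big|\le K|F|^3 .
$$

**[V2]** There are $\mathsf m$-dimensional random vectors $\epsilon_T$ and $\epsilon$, and random variables $\zeta_T\ge1+|\epsilon_T|$, with the following properties.

* **(i)** $\big|\mathbb Y_T(\theta)-\mathbb Y(\theta)-h\,\epsilon_T\cdot F(\theta)\big|\le\zeta_T\,h\,(h^2+|F(\theta)|^2)$ for all $\theta$.
* **(ii)** $\sup_T\|E[\zeta_T^q\mid\mathcal G]\|_\infty<\infty$ for every $q>0$.
* **(iii)** $\|E[g(\epsilon_T)\mid\mathcal G]-\mathbb E[g(\epsilon)]\|_\infty\to0$ for every bounded Lipschitz function $g$.

Below, $c$ and $C$ are positive non-random constants that do not depend on $T$. Put $v_T=F/h$. Since $h|v_T|=|F|$ is bounded, [V1] and [V2] (i) give
$$
\big|\ell_T-\epsilon_T\cdot v_T+\tfrac12|v_T|^2\big|\le C\zeta_Th(1+|v_T|)^3,\tag{2.1}
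$$
$$
\ell_T\le C\zeta_T^2-|v_T|^2/(2K).\tag{2.2}
$$

We regard $F$ as a random element of $C^1(\overline\Theta;\mathbb R^{\mathsf m})$. Let $\chi=\inf_{\theta\ne\theta^*}|F(\theta)|/\varrho(\theta)$. Let $\theta^\dagger$ be a $\mathcal G$-measurable point of $\overline\Theta\setminus\{\theta^*\}$ attaining this infimum if there is one, and let $\theta^\dagger=\theta^*$ otherwise. Put $\mathbf n^\dagger=F(\theta^\dagger)/|F(\theta^\dagger)|$, with $0/0=0$. Fix a real number $k\ge1$.

**[V3]** For all $\delta,x>0$,
$$
\int_{\Theta\cap U(\theta^*,\delta)}P\big[|F(\theta)|\le x\varrho(\theta)\big]\,d\theta\le K\delta^{\mathsf p}x^{\mathsf p+k}.
$$

**[V4]**

* **(i)** $y^{-k/2}P[\chi_0\le y]\to\kappa\in(0,\infty)$ as $y\downarrow0$.
* **(ii)** As $y\downarrow0$, the conditional law of $(\theta^\dagger,\mathbf n^\dagger,F)$ given $\chi_0\le y$ converges weakly to the law of a triple $(\vartheta,\mathbf n,\bar F)$.
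* **(iii)** Almost surely, $\vartheta\in\Theta\setminus\{\theta^*\}$, the only zeros of $\bar F$ in $\overline\Theta$ are $\theta^*$ and $\vartheta$, and $D_0=\partial\bar F(\theta^*)$ and $D_1=\partial\bar F(\vartheta)$ have rank $\mathsf p$.

**Remark 2.1.** (i) Condition [V4] says that a small key index is typically caused by one false parameter value that nearly reproduces the true signal.

(ii) By [V1], $-\mathbb Y\asymp|F|^2$, so $\chi_0\asymp\chi^2$. When $\chi>0$, both infima can therefore be restricted to points where $|F|\le C\chi$. It follows that $\chi_0=\frac12\chi^2(1+O(\chi))$ with a non-random bound. Hence the event $\{\chi_0\le y\}$ in [V4] can be replaced by $\{\chi^2/2\le y\}$, and conversely.

(iii) Under [V4], $\chi>0$ a.s., and so $\Gamma=\partial F(\theta^*)^\star\partial F(\theta^*)$ is positive-definite. When $\theta^\dagger\in\Theta\setminus\{\theta^*\}$, differentiating $|F|/\varrho$ gives $|\partial F(\theta^\dagger)^\star\mathbf n^\dagger|=\chi$. Thus $\mathbf n$ is a unit vector orthogonal to the range of $D_1$.

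We consider three estimators $\hat\theta^{\mathsf A}_T$, $\mathsf A\in\{M,B,J\}$. The QMLE $\hat\theta_T^M$ is any measurable maximizer of $\mathbb H_T$ on $\overline\Theta$. The QBE $\hat\theta_T^B$ is the mean of the probability measure $\Pi_T^B$ proportional to $e^{\mathbb H_T(\theta)}\varpi(\theta)d\theta$, where $\varpi$ is non-random, positive and continuous on $\overline\Theta$. We define $\Pi_T^J$ and $\hat\theta_T^J$ in the same way, with $\varpi$ replaced by the regularized Jeffreys prior
$$
\mathcal J(\theta)+h^{1/2},\qquad \mathcal J=\det(\partial F^\star\partial F)^{1/2}.
$$
In applications $F=\mu-\mu(\theta^*)$ for an observable random map $\mu$, so this prior does not involve $\theta^*$. Let $\Pi_T^M$ be the unit mass at $\hat\theta_T^M$, so that each estimator is the mean of its $\Pi_T^{\mathsf A}$. Put $\hat u_T^{\mathsf A}=b_T^{1/2}(\hat\theta_T^{\mathsf A}-\theta^*)$.

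Take $\epsilon$ independent of $F$ and of $(\vartheta,\mathbf n,\bar F)$, and let $\hat u=\Gamma^{-1}\partial F(\theta^*)^\star\epsilon$. Let $N_i$ be the orthogonal projection onto the orthogonal complement of the range of $D_i$. Define $\bar{\mathcal J}$ from $\bar F$ as $\mathcal J$ was defined from $F$, and set
$$
\Xi(t)=\tfrac12|N_0\epsilon|^2-\tfrac12\big|N_1\epsilon-\sqrt{2t}\,\mathbf n\big|^2,\qquad
\gamma=\frac{\varpi(\vartheta)\bar{\mathcal J}(\theta^*)}{\varpi(\theta^*)\bar{\mathcal J}(\vartheta)} .
$$
The variable $\Xi(t)$ will be the height of the false peak relative to the true one, when the false peak of $b_T\mathbb Y$ has height $-t$. With $\sigma(x)=(1+e^{-x})^{-1}$, the estimators give the false peak the weights
$$
q^M(x)=1_{\{x>0\}},\qquad q^B(x)=\sigma(x+\log\gamma),\qquad q^J(x)=\sigma(x).
$$
Let $\mathcal H_p$ be the set of continuous functions $f$ on $\mathbb R^{\mathsf p}$ such that $f(su)=s^pf(u)$ for $s\ge0$. For $f\in\mathcal H_p$ with $p\ge k$, define the excess risk
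$$
\mathcal E^{\mathsf A}(f)=\kappa\,\mathbb E\left[\frac{f(\vartheta-\theta^*)}{|\vartheta-\theta^*|^k}\int_0^\infty q^{\mathsf A}(\Xi(t))^p\,d(t^{k/2})\right].\tag{2.3}
$$

**Theorem 2.2.** *Suppose that [V1]–[V4] hold, and let $\mathsf A\in\{M,B,J\}$. Then, as $T\to\infty$, the following statements hold, and all the limits are finite.*

**(a)** *$\hat u_T^{\mathsf A}-\Gamma^{-1}\partial F(\theta^*)^\star\epsilon_T\to^p0$. Moreover, $E[f(\hat u_T^{\mathsf A})]\to\mathbb E[f(\hat u)]$ for every continuous $f$ with $f(u)=o(|u|^k)$ at infinity.*

**(b)** *For $f\in\mathcal H_k$,*
$$
E[f(\hat u_T^{\mathsf A})]\to\mathbb E[f(\hat u)]+\mathcal E^{\mathsf A}(f).
$$

**(c)** *For $f\in\mathcal H_p$ with $p>k$,*
$$
b_T^{k/2}E[f(\hat\theta_T^{\mathsf A}-\theta^*)]\to\mathcal E^{\mathsf A}(f).
$$

**Remark 2.3.** Neither normality of $\epsilon$ nor a correctly specified likelihood is assumed. The proof shows that the excess in (b) is carried by the event $\{\chi\le b_T^{-1/4}\}$, whose probability tends to zero.

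We need two propositions. From now on we drop the superscript $\mathsf A$ when no confusion arises. Put
$$
S_\delta=\{\theta\in\overline\Theta;\ \delta\le\varrho(\theta)<2\delta\},\qquad S'_\delta=\{\theta\in\Theta;\ \delta/4\le\varrho(\theta)\le3\delta\},
$$
$$
w_\delta=\delta+h/\delta,\qquad \phi(v)=(1+|v|)^{-\mathsf p-k-1}.
$$

**Proposition 2.4.** *Suppose that [V1]–[V3] hold. Then, for all $\delta\ge4h$ and $R\ge0$,*
$$
\Pi_T(S_\delta)\le C\zeta_T^{\mathsf p+k+1}h^{-\mathsf p}w_\delta\int_{S'_\delta}\phi(v_T(\theta))\,d\theta,\tag{2.4}
$$
$$
E\big[\Pi_T(S_\delta);\ \chi\ge Rh\big]\le C\,(h/\delta)^k\,w_\delta\,(1+R\delta)^{-1}.\tag{2.5}
$$

*Proof.* Let $C_1$ be a large constant. We prove (2.4) in two cases.

First, suppose that $|v_T(\theta_1)|\le C_1\zeta_T$ for some $\theta_1\in S_\delta$. Let $\theta_s=\theta^*+s(\theta_1-\theta^*)$. The error bound for linear interpolation gives
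$$
|F(\theta_s)-sF(\theta_1)|\le2K(1-s)\delta^2\qquad(0\le s\le1).
$$
Hence $|v_T|\le C_1\zeta_T+2K$ on the segment $\{\theta_s;\ 0\le1-s\le\min(1/2,h/\delta^2)\}$. This segment has length at least $h/(2w_\delta)$, so it contains the centres of at least $1/(4w_\delta)$ disjoint balls of radius $h$.

By convexity, each ball meets $\Theta$ in a set of volume at least $ch^{\mathsf p}$. These sets lie in $S'_\delta$, and $|v_T|\le C_1\zeta_T+3K$ on them. Therefore the right-hand side of (2.4) is at least one if $C$ is large.

This settles the QMLE. Indeed, $\ell_T(\hat\theta_T^M)\ge0$ and (2.2) give $|v_T(\hat\theta^M_T)|\le C_1\zeta_T$, so the first case occurs whenever $\Pi^M_T(S_\delta)\ne0$.

Next, suppose that $|v_T|>C_1\zeta_T$ on $S_\delta$, and let $\mathsf A\in\{B,J\}$. Let $s_1,\dots,s_{\mathsf p}$ be the singular values of $\partial F(\theta^*)$. Let $Q$ be the box centred at $\theta^*$ whose axes are the right singular vectors and whose half-sides are $c_0h/(s_i+h^{1/2})$. Its diameter is at most $2c_0(\mathsf ph)^{1/2}$.

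The function $\mathcal J$ is Lipschitz, being the norm of the exterior product of the columns of $\partial F$. Thus, for a small constant $c_0$, we have $Q\subset\Theta$, and on $Q$
$$
|v_T|\le1,\qquad |\mathcal J-\mathcal J(\theta^*)|\le h^{1/2}/2 .
$$
By (2.1), $\ell_T\ge-C\zeta_T$ on $Q$. Since $\prod_i(s_i+h^{1/2})\le\mathcal J(\theta^*)+Ch^{1/2}$, we obtain
$$
\int_Q\varpi\,d\theta\ge\frac{ch^{\mathsf p}}{\mathcal J(\theta^*)+h^{1/2}},\qquad \int_Q(\mathcal J+h^{1/2})\,d\theta\ge ch^{\mathsf p}.
$$

For $\theta\in S_\delta$, Taylor's formula gives
$$
\min_is_i\le\frac{|F(\theta)|}{\varrho(\theta)}+K\varrho(\theta)\le Cw_\delta(1+|v_T(\theta)|).
$$
Moreover, $h^{1/2}\le w_\delta$ and $\mathcal J(\theta)\le\mathcal J(\theta^*)+C\delta$. So both $\mathcal J(\theta^*)+h^{1/2}$ and $\mathcal J(\theta)+h^{1/2}$ are at most $Cw_\delta(1+|v_T(\theta)|)$. By (2.2), for either prior the density of $\Pi_T$ on $S_\delta$ is at most
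$$
Ch^{-\mathsf p}w_\delta(1+|v_T|)\exp\big(C\zeta_T^2-|v_T|^2/(2K)\big),
$$
where $C$ does not depend on $C_1$. If $C_1$ is large, the exponent is at most $-|v_T|^2/(4K)$. This proves (2.4).

Condition [V3] gives $\int_{S'_\delta}P[|v_T(\theta)|\le z]\,d\theta\le C\delta^{\mathsf p}(zh/\delta)^{\mathsf p+k}$. Integrating against $(1+z)^{-\mathsf p-k-2}dz$ over $[a,\infty)$, we find
$$
\int_{S'_\delta}E\big[\phi(v_T(\theta));\ |v_T(\theta)|\ge a\big]\,d\theta\le C\delta^{\mathsf p}(h/\delta)^{\mathsf p+k}(1+a)^{-1}.
$$
On $\{\chi\ge Rh\}$, we have $|v_T|\ge R\delta/4$ throughout $S'_\delta$. Since $\chi$ and $v_T$ are $\mathcal G$-measurable, (2.5) follows from (2.4) and [V2] (ii). ∎

The next statement is deterministic. In it, $D_i$, $N_i$ and $\gamma$ are defined as above from a fixed map $\bar F$.

**Proposition 2.5.** *Suppose that [V1] and [V2] (i) hold. Let $T_n\to\infty$ and let $\omega_n$ be sample points along which $F\to\bar F$ in $C^1$, $\epsilon_{T_n}\to\bar\epsilon$, and $\zeta_{T_n}$ is bounded. Suppose that $\partial\bar F$ has rank $\mathsf p$ at every zero of $\bar F$.*

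**(a)** *If $\theta^*$ is the only zero of $\bar F$ in $\overline\Theta$, then $\hat u_{T_n}\to(D_0^\star D_0)^{-1}D_0^\star\bar\epsilon$.*

**(b)** *Suppose that there is exactly one other zero $\vartheta$ in $\overline\Theta$, that $\vartheta\in\Theta$, and that $v_{T_n}(\theta_n)\to\bar v$ for some $\theta_n\to\vartheta$. If*
$$
\Xi:=\tfrac12|N_0\bar\epsilon|^2-\tfrac12|N_1(\bar\epsilon-\bar v)|^2\ne0,
$$
*then $\Pi_{T_n}$ converges weakly to the probability measure with mass $q(\Xi)$ at $\vartheta$ and mass $1-q(\Xi)$ at $\theta^*$.*

*Proof.* Take small disjoint balls $V_0$ and $V_1$ about $\theta^*$ and $\vartheta$; in (a), omit $V_1$. For large $n$, we have $|F(\theta)-F(\theta')|\ge c|\theta-\theta'|$ within each ball, and $|F|\ge c$ outside the balls. Here the constants may depend on the sequence.

Use the coordinates $\theta=\theta^*+hu$ in $V_0$ and $\theta=\theta_n+hu$ in $V_1$. Then $v_{T_n}$ converges locally uniformly to $D_0u$ and $\bar v+D_1u$, respectively. By (2.1), $\ell_{T_n}$ converges locally uniformly to
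$$
\tfrac12|\bar\epsilon|^2-\tfrac12|\bar\epsilon-D_0u|^2\qquad\text{and}\qquad\tfrac12|\bar\epsilon|^2-\tfrac12|\bar\epsilon-\bar v-D_1u|^2 .
$$
Let $m_0$ and $m_1$ be the maxima of these strictly concave functions. Then $m_1-m_0=\Xi$.

By (2.2), $\ell_{T_n}\le C-c|u|^2$ in each ball, and $\ell_{T_n}\le C-ch^{-2}$ outside. Hence the maximum and the maximizers in each ball converge. This proves the assertions for the QMLE.

By dominated convergence,
$$
h^{-\mathsf p}\int_{V_1}e^{\ell_{T_n}}\varpi\,d\theta\to(2\pi)^{\mathsf p/2}e^{m_1}\varpi(\vartheta)/\bar{\mathcal J}(\vartheta).
$$
The analogous limit holds for $V_0$, the first moments in $u$ converge as well, and the complement of the balls is exponentially negligible. For the Jeffreys prior, $\varpi$ is replaced by $\bar{\mathcal J}$ in the limits. The assertions for the two QBEs follow. ∎

To apply Proposition 2.5, we use an elementary fact.

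**(∗)** If $\xi_n\to\xi$ in law in a separable metric space, then almost every value of $\xi$ is the limit of $\xi_n(\omega_n)$ for some sample points $\omega_n$, which can be chosen outside given null sets.

Indeed, each neighbourhood of a point in the support of the law of $\xi$ has positive probability for all large $n$.

*Proof of Theorem 2.2.* **Step 1.** Sum (2.5), with $R=0$, over the shells with inner radii $2^irh<\delta$. For $r\ge4$ and $\delta>0$, this gives
$$
E\int_{\{rh\le\varrho<\delta\}}\varrho^k\,d\Pi_T\le Ch^k(\delta+r^{-1}).\tag{2.6}
$$
Take $r=4$ and $\delta>\operatorname{diam}\Theta$. Since $k\ge1$, Jensen's inequality yields
$$
E|\hat u_T|^k\le h^{-k}E\int\varrho^k\,d\Pi_T\le C.\tag{2.7}
$$

Since $\chi>0$ a.s., Proposition 2.5 (a) applies with a fixed sample point. Passing to subsequences along which $\epsilon_T$ converges, we see that
$$
\big|\hat u_T-\Gamma^{-1}\partial F(\theta^*)^\star\epsilon_T\big|\,1_{\{\zeta_T\le a\}}\to0\quad\text{a.s.}
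$$
for every $a$. The family $\zeta_T$ is tight, and $(F,\epsilon_T)\to(F,\epsilon)$ in law by [V2] (iii). Together with (2.7), this proves (a). Fatou's lemma gives $\mathbb E|\hat u|^k<\infty$.

**Step 2.** Let $f\in\mathcal H_p$ with $p\ge k$. Fix $\delta>0$ such that $\mathbb P[\varrho(\vartheta)=\delta]=0$, and put
$$
Z_T=\int_{\{\varrho\ge\delta\}}(\theta-\theta^*)\,\Pi_T(d\theta).
$$
We claim that
$$
h^{-k}E[f(Z_T)]\to\mathcal E_\delta(f),\tag{2.8}
$$
where $\mathcal E_\delta(f)$ is (2.3) with the factor $1_{\{\varrho(\vartheta)>\delta\}}$ inserted.

Since $p\ge1$, we have $|Z_T|^p\le C\Pi_T(\varrho\ge\delta)$. Summing (2.5) over finitely many shells, we obtain, for large $T$ and all $R>0$,
$$
h^{-k}E\big[|Z_T|^p;\ \chi>Rh\big]\le C_\delta/R.\tag{2.9}
$$

Now fix $R$ and condition on $\{\chi\le Rh\}$. By [V4] and Remark 2.1 (ii), for bounded continuous $g$ and $0<x\le R$,
$$
h^{-k}E\big[g(\theta^\dagger,\mathbf n^\dagger,F);\ \chi\le xh\big]\to\kappa\,(x^2/2)^{k/2}\,\mathbb E[g(\vartheta,\mathbf n,\bar F)].
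$$
With [V2] (iii), this shows that the conditional law of $(\theta^\dagger,\mathbf n^\dagger,F,\chi/h,\epsilon_T)$ converges to the law of $(\vartheta,\mathbf n,\bar F,s,\epsilon)$. Here $(\vartheta,\mathbf n,\bar F)$, $s$ and $\epsilon$ are independent, and $\mathbb P[s\le x]=(x/R)^k$.

The variables $\zeta_T$ and $Z_T$ are tight under the conditional laws, so we may adjoin them and pass to a convergent subsequence. We have $v_T(\theta^\dagger)=(\chi/h)\varrho(\theta^\dagger)\mathbf n^\dagger$, and $N_1\mathbf n=\mathbf n$. Also $\Xi(s^2\varrho(\vartheta)^2/2)\ne0$ a.s., because this is a quadratic polynomial in $s$ with nonzero leading coefficient and $s$ has a density. Thus (∗) and Proposition 2.5 (b), with $\theta_n=\theta^\dagger$, identify the limit of $Z_T$ as
$$
q\big(\Xi(s^2\varrho(\vartheta)^2/2)\big)\,(\vartheta-\theta^*)\,1_{\{\varrho(\vartheta)>\delta\}} .
$$
Since $Z_T$ is bounded, $h^{-k}E[f(Z_T);\chi\le Rh]$ converges to
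$$
\kappa\,\mathbb E\left[f(\vartheta-\theta^*)1_{\{\varrho(\vartheta)>\delta\}}\int_0^Rq\big(\Xi(x^2\varrho(\vartheta)^2/2)\big)^p\,d\big((x^2/2)^{k/2}\big)\right].
$$
For $f=|\cdot|^p$, this quantity is bounded uniformly in $R$ and $\delta$, because $E|Z_T|^p\le Ch^k$ by the second inequality in (2.7). Monotone convergence shows that $\mathcal E(|\cdot|^p)<\infty$. For general $f$, substitute $t=x^2\varrho(\vartheta)^2/2$, let $R\to\infty$, and use (2.9). This gives (2.8). By dominated convergence, $\mathcal E_\delta(f)\to\mathcal E(f)$ as $\delta\downarrow0$.

**Step 3.** For large $T$, write $\hat u_T=X_1+X_2+X_3$. The three terms are the integrals of $h^{-1}(\theta-\theta^*)$ with respect to $\Pi_T$ over $\{\varrho<rh\}$, $\{rh\le\varrho<\delta\}$ and $\{\varrho\ge\delta\}$. Then
$$
|X_1|\le r,\qquad E|X_2|^k\le C(\delta+r^{-1}),\qquad X_3=Z_T/h,\qquad E|X_3|^k\le C .
$$
As in Brezis and Lieb [4], we use the following consequence of continuity and homogeneity. For $f\in\mathcal H_p$ and $\eta>0$,
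$$
|f(x+y)-f(x)|\le\eta|x|^p+C_\eta|y|^p.\tag{2.10}
$$

Let $p=k$ and $G=\{\chi\le h^{1/2}\}$. Then $P[G]\to0$, and $E[|X_3|^k;G^c]\to0$ by (2.9) with $R=h^{-1/2}$. Therefore
$$
\limsup_{T\to\infty}\Big(\|\hat u_T1_{G^c}-X_1\|_k+\|\hat u_T1_G-X_3\|_k\Big)\le C(\delta+r^{-1})^{1/k}.
$$
Let $r\to\infty$ and $\delta\downarrow0$. The bound on the first norm shows that $|\hat u_T|^k1_{G^c}$ is asymptotically uniformly integrable. Hence $E[f(\hat u_T);G^c]\to\mathbb E[f(\hat u)]$. The bound on the second norm, with (2.8) and (2.10), gives $E[f(\hat u_T);G]\to\mathcal E(f)$. This proves (b).

Let $p>k$ and $r=4$. Since $|hX_2|\le\delta$,
$$
h^{-k}E|hX_1+hX_2|^p\le C(h^{p-k}+\delta^{p-k}).
$$
Now (c) follows from (2.8) and (2.10), by letting $T\to\infty$, $\delta\downarrow0$ and $\eta\downarrow0$ in this order. ∎

Formula (2.3) involves the angles between the tangent spaces at the two peaks. They disappear under the following condition.

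**[V5]** The vector $\epsilon$ is standard normal, and one of the following holds.

* **(i)** The ranges of $D_0$ and $D_1$ coincide a.s.
* **(ii)** $k=\mathsf m-\mathsf p$ and, given $(\vartheta,\bar F)$, the vector $\mathbf n$ is uniformly distributed on the unit sphere of the range of $N_1$.

Let $\mathsf g$ denote Euler's gamma function.

**Theorem 2.6.** *Suppose that [V1]–[V5] hold.*

**(a)** *$E|\hat u_T^M|^k\to\mathbb E|\hat u|^k+\kappa\,\mathsf g(k)/\mathsf g(k/2)$.*

**(b)** *For $p\ge k\vee2$, the ratio $\mathcal E^J(|\cdot|^p)/\mathcal E^M(|\cdot|^p)$ depends only on $(k,p)$ and is less than one.*

**(c)** *If $k=2$, then*
$$
\lim_{T\to\infty}E|\hat u_T^{\mathsf A}|^2=E[\operatorname{tr}\Gamma^{-1}]+\kappa\times
\begin{cases}1&(\mathsf A=M),\\ \mathbb E[\log(1+\gamma)]&(\mathsf A=B),\\ \log2&(\mathsf A=J).\end{cases}
$$

*Proof.* Let $\tau$ be a gamma variable with shape $k/2$ and scale one. Define the measure
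$$
\lambda_k=\int_0^\infty\mathbb P[\tau-t\in\cdot\,]\,d(t^{k/2}).
$$
Its Laplace transform is
$$
\int e^{zx}\lambda_k(dx)=\mathsf g(k/2+1)\{z(1-z)\}^{-k/2}\qquad(0<z<1).\tag{2.11}
$$
We show that $\int_0^\infty\mathbb P[\Xi(t)\in\cdot\mid\vartheta,\bar F]\,d(t^{k/2})=\lambda_k$.

Under (i), $\Xi(t)=\sqrt{2t}\,\mathbf n\cdot\epsilon-t$. Its Laplace transform is $e^{-tz(1-z)}$, which integrates to (2.11).

Under (ii), the image of $d(t^{k/2})\otimes\mathbb P[d\mathbf n\mid\vartheta,\bar F]$ under $(t,\mathbf n)\mapsto\sqrt{2t}\,\mathbf n$ is a multiple of Lebesgue measure on the range of $N_1$. We may therefore translate by $N_1\epsilon$, which replaces $\Xi(t)$ by $\frac12|N_0\epsilon|^2-t$. The variable $\frac12|N_0\epsilon|^2$ has the law of $\tau$.

Thus the inner integral in (2.3) can be replaced by $\int(q^{\mathsf A})^pd\lambda_k$. Part (a) follows from
$$
\lambda_k((0,\infty))=\mathbb E[\tau^{k/2}]=\mathsf g(k)/\mathsf g(k/2).
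$$

The symmetry of (2.11) under $z\mapsto1-z$ means that $\lambda_k$ is the reflection of $e^x\lambda_k(dx)$. Since $e^x\sigma(-x)=\sigma(x)$, we have, for $p\ge2$,
$$
\int\sigma^p\,d\lambda_k=\int_0^\infty\sigma\,\{\sigma^{p-1}+(1-\sigma)^{p-1}\}\,d\lambda_k<\lambda_k((0,\infty)).
$$
This proves (b).

Finally, $\lambda_2(dx)=\min(1,e^{-x})\,dx$. Substituting $y=e^{-|x|}$ on each half-line gives
$$
\int\sigma(x+\log\gamma)^2\lambda_2(dx)=\int_0^1\frac{\gamma^2y\,dy}{(1+\gamma y)^2}+\int_0^1\frac{\gamma^2\,dy}{(y+\gamma)^2}=\log(1+\gamma).
$$
Since $\mathbb E|\hat u|^2=E[\operatorname{tr}\Gamma^{-1}]$, we obtain (c). ∎

**Remark 2.7.** If $1\le k<2$, both $\hat\theta^M_T$ and $\hat\theta^J_T$ have mean squared errors of exact order $b_T^{-k/2}$. By (b), their ratio tends to a constant that depends only on $k$ and favours $\hat\theta_T^J$.

**Remark 2.8.** The excess does not require a degenerate information matrix. Let $\Theta=(-2,2)$, $\theta^*=1$ and $\mu(\theta)=(\theta^2,\xi\theta)$, where $P[\xi\le x]=x^k$ on $[0,1]$. Observe $\xi$ and $\mu(\theta^*)+h\epsilon$, with $\epsilon$ standard normal and independent of $\xi$. Take the log-likelihood function for $\mathbb H_T$. Then
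$$
F(\theta)=(\theta-1)(\theta+1,\xi),\qquad \mathbb Y=-\tfrac12|F|^2,\qquad \Gamma=4+\xi^2,\qquad\chi=\xi,\qquad\theta^\dagger=-1 .
$$
The integral in [V3] is at most $2x^{1+k}$ and at most $2\delta$, and it vanishes when $\delta\le1$ and $x<1$. So [V1]–[V4] and [V5] (i) hold, with $\kappa=2^{k/2}$.

For $k=2$, the limit $\hat u$ has Gaussian tails and variance $\log(5/4)\approx0.22$. However, $E|\hat u_T^M|^2\to2+\log(5/4)\approx2.22$. With the uniform prior, $E|\hat u^B_T|^2\to\log5\approx1.61$.

## 3 Further simplification for a transversal signal

When $F(\theta)$ has a density, the exponent $k$ is a difference of dimensions and $\kappa$ is an explicit integral. In this section we assume $\mathsf m>\mathsf p$, put $k=\mathsf m-\mathsf p$, and consider the following conditions.

**[W1]** $P[|F(\theta)|\le x\varrho(\theta)]\le Kx^{\mathsf m}$ for all $\theta\in\Theta\setminus\{\theta^*\}$ and $x>0$.

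**[W2]** For almost every $\theta\in\Theta$, there is a finite measure $Q_\theta$ on $C^1(\overline\Theta;\mathbb R^{\mathsf m})$ with the following properties.

* **(i)** For every bounded continuous $g(v,\bar F)$ that vanishes for large $|v|$,
$$
x^{-\mathsf m}E\big[g(F(\theta)/x,F)\big]\to\iint g(v,\bar F)\,dv\,Q_\theta(d\bar F)\qquad(x\downarrow0).
$$
* **(ii)** $Q_\theta$-almost every $\bar F$ has exactly the zeros $\theta^*$ and $\theta$ in $\overline\Theta$, and $\partial\bar F$ has rank $\mathsf p$ at both.
* **(iii)** $Q_\theta\ne0$ for $\theta$ in a set of positive measure.

**Remark 3.1.** The measure $Q_\theta$ plays the role of the conditional law of $F$ given $F(\theta)=0$, multiplied by the density of $F(\theta)$ at zero. Condition (i) holds if that density and that conditional law are continuous at the value zero.

**Theorem 3.2.** *Suppose that [V1], [W1] and [W2] hold. Then [V3], [V4] and [V5] (ii) hold, and*
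$$
\kappa=\frac{(2\pi)^{k/2}}{\mathsf g(k/2+1)}\int_\Theta|\theta-\theta^*|^k\int\bar{\mathcal J}(\theta)\,Q_\theta(d\bar F)\,d\theta.\tag{3.1}
$$
*The law of $(\vartheta,\bar F)$ is proportional to the measure integrated in (3.1). Moreover,*
$$
P[\lambda_{\min}(\Gamma)\le y]\le Cy^{(k+1)/2}\qquad(y>0).\tag{3.2}
$$

*Proof.* Condition [V3] is immediate from [W1]. The map
$$
\frac{F(\theta)}{\varrho(\theta)}=\int_0^1\partial F(\theta^*+s(\theta-\theta^*))\,ds\ \frac{\theta-\theta^*}{\varrho(\theta)}
$$
is Lipschitz in the polar coordinates of $\theta-\theta^*$. For $x\le1$, the polar coordinates of the points of $\Theta$ with $0<\varrho<\delta$ admit an $x$-net of at most $C(1+\delta/x)x^{1-\mathsf p}$ such points. Applying [W1] at each of them gives
$$
P\Big[\inf_{0<\varrho<\delta}|F|/\varrho\le x\Big]\le C(\delta+x)x^k.\tag{3.3}
$$
The infimum is at most $\lambda_{\min}(\Gamma)^{1/2}$, so $\delta=x$ gives (3.2).

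By (3.3), the measures $x^{-k}P[\chi\le x,\ (\theta^\dagger,\mathbf n^\dagger,F)\in\cdot\,]$ have bounded total mass. Their mass on $\{\varrho(\theta^\dagger)<\delta\}$ is at most $C(\delta+x)$. It therefore suffices to test them against a bounded continuous function $g(\theta,\mathbf n,\bar F)$ that vanishes when $\varrho(\theta)\le2\delta$.

Choose a continuous $\psi\ge0$ with compact support that equals one on $\{|v|\le\operatorname{diam}\Theta+K\}$. Put
$$
I_x=x^{-\mathsf p}\int_{\Theta\cap\{\varrho>\delta\}}\psi(F(\theta)/x)\,d\theta,\qquad
G_x=\frac{g(\theta^\dagger,\mathbf n^\dagger,F)1_{\{\chi\le x\}}}{I_x},
$$
with $0/0=0$. Let $x<\delta\wedge1$. When the numerator of $G_x$ is nonzero, the integrand of $I_x$ equals one on $\Theta\cap U(\theta^\dagger,x)$, so $I_x\ge c$. Thus $G_x$ is bounded, and
$$
x^{-k}E\big[g(\theta^\dagger,\mathbf n^\dagger,F);\ \chi\le x\big]=\int_{\Theta\cap\{\varrho>\delta\}}x^{-\mathsf m}E\big[\psi(F(\theta)/x)G_x\big]\,d\theta .\tag{3.4}
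$$
The integrand on the right is bounded, by [W1].

Fix $\theta$, and consider a sequence along which $x\to0$, $F(\theta)/x\to v$ and $F\to\bar F$, where $\bar F$ is as in [W2] (ii). Let $D_1=\partial\bar F(\theta)$, with the corresponding projection $N_1$. Outside a small ball about $\theta$, the ratio $|F|/\varrho$ stays bounded away from zero. Inside it, $F(\theta+xu)/x\to v+D_1u$ locally uniformly, and $|F(\theta+xu)|/x\ge c|u|-C$. Consequently,
$$
\theta^\dagger\to\theta,\qquad \frac{F(\theta^\dagger)}x\to N_1v,\qquad\frac\chi x\to\frac{|N_1v|}{\varrho(\theta)},\qquad I_x\to\int\psi(v+D_1u)\,du .
$$
These limits determine the limit of $G_x$ when $\psi(v)>0$, except on the Lebesgue null set where $|N_1v|\in\{0,\varrho(\theta)\}$.

Apply [W2] (i) and (∗) to the finite measures $x^{-\mathsf m}\psi(F(\theta)/x)P$, normalized when $Q_\theta\ne0$. Write $v=y+D_1u$ with $y=N_1v$, so that $dv=\bar{\mathcal J}(\theta)\,dy\,du$. Integration in $u$ cancels the limit of $I_x$. By dominated convergence, (3.4) tends to
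$$
\int_\Theta\int\bar{\mathcal J}(\theta)\int_{\{y=N_1y,\ |y|<\varrho(\theta)\}}g\big(\theta,y/|y|,\bar F\big)\,dy\,Q_\theta(d\bar F)\,d\theta .
$$
The innermost integral is over a $k$-dimensional ball of volume $\pi^{k/2}\varrho(\theta)^k/\mathsf g(k/2+1)$, on which $y/|y|$ is uniformly distributed. Remark 2.1 (ii) completes the proof. ∎

By (3.2), $\hat u$ has finite moments of all orders below $k+1$ in this setting. Theorem 2.2 shows that those of $\hat u_T$ already diverge above the order $k$.

We now apply the results to volatility estimation. Consider
$$
dY_t=S(X_t,\theta)^{1/2}\,dW_t\quad(0\le t\le\mathsf m),\qquad S(x,\theta)=1+|x-\theta|^2,\qquad Y_0=0,\tag{3.5}
$$
where $W$ is a Wiener process and the covariate is $X_t=\xi_j$ on $[j-1,j)$. The vectors $\xi_1,\dots,\xi_{\mathsf m}\in\mathbb R^{\mathsf p}$ are independent of each other and of $W$. They have a common continuous density $\nu$ with compact support, positive on $\Theta$. We observe the $\xi_j$ and $(Y_{i/n})_{0\le i\le\mathsf mn}$.

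Let $T=b_T=n$ and $\mathcal G=\sigma[\xi_1,\dots,\xi_{\mathsf m}]$. Let $\mathbb H_n$ be the Gaussian quasi-log likelihood function, which is exact here. We write $I(\theta^*)=E[\operatorname{tr}\Gamma^{-1}]$ and $\kappa(\theta^*)$ to show the dependence on the true value.

**Theorem 3.3.** *In the model (3.5), Conditions [V1]–[V5] hold with $k=\mathsf m-\mathsf p$ at every $\theta^*\in\Theta$. Suppose that $\mathsf m=\mathsf p+2$ and that $\varpi$ is constant. Then $I$ and $\kappa$ are bounded on $\Theta$, $\kappa>0$, and the following hold.*

**(a)** *For every $\theta\in\Theta$,*
$$
nE_\theta|\hat\theta_n^M-\theta|^2\to I(\theta)+\kappa(\theta),\qquad nE_\theta|\hat\theta_n^B-\theta|^2\to I(\theta)+\kappa(\theta)\log2 .
$$

**(b)** *For any sequence of estimators $\tilde\theta_n$,*
$$
\liminf_{n\to\infty}\int_\Theta nE_\theta|\tilde\theta_n-\theta|^2\,d\theta\ge\int_\Theta\{I(\theta)+\kappa(\theta)\log2\}\,d\theta .
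$$

*Proof.* Let $s_j(\theta)=\log\{S(\xi_j,\theta)/S(\xi_j,\theta^*)\}$. Let $V_j$ be the sum of the $n$ squared increments of $W$ in $[j-1,j]$. Then
$$
\mathbb Y_n=\mathbb Y+\frac12\sum_j(V_j-1)(1-e^{-s_j}),\qquad \mathbb Y=-\frac12\sum_j(e^{-s_j}-1+s_j).
$$
Put $F_j=s_j/\sqrt2$, $\epsilon_{n,j}=\sqrt{n/2}\,(V_j-1)$ and $\zeta_n=C(1+|\epsilon_n|)$. The $s_j$ and their first two derivatives are bounded, so Taylor's formula gives [V1] and [V2] (i). The $\epsilon_{n,j}$ are independent standardized chi-square variables, independent of $\mathcal G$. This gives the rest of [V2], with a standard normal $\epsilon$.

For $\theta\ne\theta^*$, let $H_\theta$ be the hyperplane of points equidistant from $\theta$ and $\theta^*$. Write $\xi_j=\eta_j+\tau_j(\theta-\theta^*)/\varrho(\theta)$ with $\eta_j\in H_\theta$. Since $S(\xi_j,\theta)-S(\xi_j,\theta^*)=-2\varrho(\theta)\tau_j$, we have
$$
|F_j(\theta)|\asymp\varrho(\theta)|\tau_j|,\qquad F_j(\theta)=-\frac{\sqrt2\,\varrho(\theta)\,\tau_j}{S(\eta_j,\theta^*)}+O(\tau_j^2).
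$$
The first relation gives [W1]. The second, after rescaling each $\tau_j$ by $x$, gives [W2] (i). The measure $Q_\theta$ is the image, under the map from covariates to signals, of the measure
$$
\prod_{j=1}^{\mathsf m}\frac{\nu(\eta_j)S(\eta_j,\theta^*)}{\sqrt2\,\varrho(\theta)}\,d\eta_j\qquad\text{on }H_\theta^{\mathsf m}.
$$
For $\mathsf p=1$, $d\eta_j$ is a unit point mass. The measure is nonzero because $\nu>0$ at $(\theta+\theta^*)/2$.

Almost everywhere, the $\eta_j$ affinely span $H_\theta$. Any zero $\theta'\ne\theta^*$ of $\bar F$ then has $H_{\theta'}=H_\theta$, so $\theta'=\theta$. The rows of $\partial\bar F(\theta')$ are $\sqrt2(\theta'-\eta_j)^\star/S(\eta_j,\theta')$, and they span $\mathbb R^{\mathsf p}$ for $\theta'\notin H_\theta$. Thus [W2] holds, and Theorem 3.2 applies.

Reflection in $H_\theta$ exchanges the rows at $\theta^*$ with those at $\theta$. Hence $\bar{\mathcal J}(\theta)=\bar{\mathcal J}(\theta^*)$, and $\gamma=1$ for the constant prior. Part (a) now follows from Theorem 2.6 (c). The constants in (3.2) and (3.3) can be taken independent of $\theta^*$, so $I$ and $\kappa$ are bounded when $k=2$.

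Since $\mathbb H_n$ is the log-likelihood function, $\hat\theta_n^B$ minimizes the integral in (b) for each $n$. Part (b) follows from (a) and Fatou's lemma. ∎

**Remark 3.4.** For a scalar parameter and three levels of the covariate, (3.1) becomes
$$
\kappa(\theta^*)=\sqrt3\,\pi\int_{(\Theta+\theta^*)/2}\nu(x)^3\{1+(x-\theta^*)^2\}^2\,dx .
$$
This model is smooth and almost surely identifiable, and its inverse information is integrable. Yet the Bayesian estimator has a strictly smaller limiting mean squared error than the maximum likelihood estimator at every parameter value.

**Remark 3.5.** Part (b) can be applied with any ball in $\Theta$ in place of $\Theta$, and with the corresponding positive $\kappa$. Hence no estimator attains the bound $I(\theta)$ on average over any such ball. The same Bayesian argument works in every likelihood model that satisfies [V1]–[V5] with $k=2$ at each parameter value. It gives the lower bound $\int_\Theta\{I+\kappa\,\mathbb E[\log(1+\gamma)]\}\varpi\,d\theta$ for the limit inferior of the $\varpi$-integrated normalized risk.
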